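# On Densities of Return Distributions at Every Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study return distributions of finite Markov decision processes (MDPs) whose rewards are continuous but need not have densities. If the reward distribution functions are continuous, those of the returns are Hölder continuous of every order below one. If the reward distribution functions are Hölder continuous of any order, the returns have bounded, Hölder continuous densities. Both statements hold for every discount factor and need only a logarithmic moment.

We locate the threshold for the existence of a density. A modulus of continuity $\exp(-\kappa(\delta)(\log\log(1/\delta))^2)$ of the rewards suffices if $\kappa(\delta)\to\infty$ as $\delta\to0$, and no constant $\kappa$ suffices.

The method extends to random discount factors. Under the usual logarithmic moment conditions, a non-degenerate perpetuity has a density unless the law of its coefficients is concentrated on a set of Hausdorff dimension zero.

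## 1 Introduction

Distributional Reinforcement Learning is concerned with the whole law of the discounted sum of rewards, see Bellemare et al. (2023). Gerstenberg et al. (2024) developed Distributional Dynamic Programming (DDP) algorithms that approximate this law for arbitrary rewards, which are accessed only through their cumulative distribution functions (CDFs) and quantile functions. Their Kolmogorov–Smirnov bounds, their density approximations and the application to exact simulation all require regularity of the unknown return distribution. They derive this regularity when suitable rewards have probability density functions (PDFs), and point out that deciding when a return has a PDF is hard in general.

The difficulty is present already with one state, see Diaconis and Freedman (1999). For coin-toss rewards the return is a Bernoulli convolution. It has a PDF for almost every discount factor $\gamma\in(1/2,1)$ (Solomyak, 1995), but not when $1/\gamma$ is a Pisot number (Erdős, 1939). Watanabe (2000) found a similar dependence on arithmetic for infinitely divisible examples. For finitely supported laws, Hochman (2014) and Shmerkin (2019) determined dimensions and Hölder exponents under separation conditions. Varjú (2019) and Kittle and Kogler (2024) gave explicit criteria for a PDF, which apply to algebraic contraction rates close to one. Two recent preprints announce a general dimension formula for finitely supported laws and an arithmetic classification of Bernoulli convolutions (OpenAI, 2026a,b). For general laws, Gorodetski et al. (2022) obtained Hölder continuity with some small exponent.

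The present paper treats the range between finitely supported rewards and rewards with a PDF. We show that, in nearly all of the continuous part of this range, neither the size nor the arithmetic of $\gamma$ matters. Section 2 states the results for MDPs. Section 3 proves the existence of densities, and Section 4 proves Hölder continuity of CDFs and densities. Section 5 treats perpetuities, and Section 6 draws the consequences for DDP algorithms.

Two arguments are used. The first lets many rewards contribute a fair coin toss of the same size to the return. Collecting fluctuations at one scale from many time steps is the idea behind the work of Hochman (2014), Varjú (2019) and, most closely, the variance summation method of Kittle and Kogler (2024). For decompositions into two-point laws see Aizenman et al. (2009). We add a count of the available coin tosses that has the right order for arbitrary laws. The second argument bounds the set of frequencies at which many dilates of a characteristic function are large. It uses cancellation on trees as in Dolgopyat's method, see Dyatlov and Jin (2018), but needs no regularity of the measure beyond the absence of atoms.

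Our results do not cover MDPs all of whose rewards are discrete.

### 1.1 Notations

For a distribution $\mu$ on $\mathbb R$ we write $F_\mu$ for its CDF, $F_\mu^{-1}$ for its quantile function and $\hat\mu(\xi)=\int e^{\mathrm i\xi x}\,d\mu(x)$. We call $\mu$ *continuous* if $F_\mu$ is. The law of a random variable $X$ is $\mathcal L(X)$.

On $\mathbb R^d$ we use the maximum norm. The *concentration function* $Q_\mu(\delta)$ is the supremum of the $\mu$-masses of closed cubes of side $\delta$. For continuous $\mu$ on $\mathbb R$ it is the modulus of continuity of $F_\mu$. A distribution $\lambda$ is a *part* of $\mu$ if $\mu\ge c\lambda$ for some $c>0$.

*Fair bits* are independent uniform $\{0,1\}$-valued variables, independent of everything else. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Return distributions with continuous rewards

Consider an MDP with finite sets $\mathcal S$ of states and $\mathcal A$ of actions, a fixed stationary policy and a discount factor $\gamma\in(0,1)$. A *transition* is a triple $e=(s,a,\bar s)$, and $\mu_e$ denotes its reward distribution. Let $E^{(t)}=(S^{(t)},A^{(t)},S^{(t+1)})$ be the transition made at time $t\in\mathbb N_0$. Given the *path* $(E^{(t)})_t$, the rewards $R^{(t)}$ are independent with laws $\mu_{E^{(t)}}$. We write $\mathbb P_s,\mathbb E_s$ when $S^{(0)}=s$, and assume

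- (A1) $\int\log(1\vee|x|)\,d\mu_e(x)<\infty$ for all $e$.

Then the return $G^*=\sum_{t\ge0}\gamma^tR^{(t)}$ converges almost surely. Its laws $\eta_s^*$ under $\mathbb P_s$ form the unique solution of the distributional Bellman equation (Gerstenberg et al., 2023).

As in Section 6.2 of Gerstenberg et al. (2024), regularity is required only on a set $\mathcal G$ of transitions. Let $T=\min\{t:E^{(t)}\in\mathcal G\}$ and assume

- (H) $\mathbb P_s[T<\infty]=1$ for all $s\in\mathcal S$.

For $u\in[0,1]$, let $P_u$ be the state transition matrix with the probability of each transition in $\mathcal G$ multiplied by $u$. By (H), the spectral radius of $P_0$ equals $\gamma^{\varrho^*}$ for some $\varrho^*\in(0,\infty]$. Since $\mathbb P_s[T\ge n]=(P_0^n\mathbf 1)_s$,
$$\varrho^*>1\quad\Longleftrightarrow\quad \mathbb E_s[\gamma^{-T}]<\infty\ \text{ for all }s.$$
This is the hitting time condition under which Gerstenberg et al. (2024) pass from bounded reward PDFs to bounded return PDFs. If $\mathcal G$ contains all transitions, then $\varrho^*=\infty$.

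**Theorem 1.** *Assume (A1) and (H). For every $\gamma\in(0,1)$ and $s\in\mathcal S$ the following hold.*

*(a) If $\mu_e$ is continuous for all $e\in\mathcal G$, then $F_{\eta_s^*}$ is $\varrho$-Hölder continuous for every $0<\varrho<1\wedge\varrho^*$.*

*(b) If every $\mu_e$, $e\in\mathcal G$, has a part $\lambda$ with*
$$\lim_{\delta\downarrow0}\frac{\log(1/Q_\lambda(\delta))}{(\log\log(1/\delta))^2}=\infty,\tag{1}$$
*then $\eta_s^*$ has a PDF.*

*(c) If $F_{\mu_e}$ is Hölder continuous for all $e\in\mathcal G$ and $\varrho^*>1$, then $\eta_s^*$ has a bounded, Hölder continuous PDF.*

Condition (1) cannot be relaxed to any finite lower bound on the quotient. The following is proved in Appendix A.3.

**Theorem 2.** *For every $\kappa>0$ and every sufficiently large integer $b$ there is a distribution $\mu$ on $[0,1]$ with*
$$Q_\mu(\delta)\le\exp\big(-\kappa(\log\log(1/\delta))^2\big)\quad\text{for all small }\delta$$
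*such that the one-state MDP with reward distribution $\mu$ and $\gamma=1/b$ has a singular return distribution.*

The same return arises for $\gamma=b^{-1/N}$ on a cycle of $N$ states with one rewarded transition. Singular examples therefore exist for discount factors arbitrarily close to one.

**Remark 3 (Positive dimension).** Suppose a distribution $\mu$ on $\mathbb R^d$ is not concentrated on a set of Hausdorff dimension zero. Then its lower local dimension is positive on a set of positive measure (Falconer, 1997, Chapter 10). Restricting $\mu$ to a subset on which the corresponding bound is uniform gives a part $\lambda$ with $Q_\lambda(\delta)\le C\delta^{c}$. Hence Theorem 1(b) applies to all such rewards, whether or not they also have atoms.

**Remark 4 (The other hypotheses).** Theorem 2 shows that (a) fails for $\varrho=1$. The bound $\varrho^*$ is also optimal. If all rewards outside $\mathcal G$ vanish, then $Q_{\eta_s^*}(C\gamma^n)\ge\frac12\mathbb P_s[T\ge n]$, and $\max_s\mathbb P_s[T\ge n]\ge\gamma^{\varrho^*n}$. Finally, (H) cannot be replaced by a single visit to $\mathcal G$, since an episode of length one has its reward as its return.

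**Example 1.** Take one state and Cantor distributed rewards. The return has a Hölder continuous PDF for every $\gamma$, however small. For $\gamma=1/3$ the numbers $|\hat\mu(2\pi3^j)|$, $j\ge0$, are equal and positive. This gives $|\hat\eta^*(2\pi3^n)|\ge c^{n+1}$, so the PDF is not infinitely differentiable.

## 3 Existence of return densities

### 3.1 Pairing and Smoothing

The first lemma finds, at each scale, as many coin tosses as a distribution contains. Both lemmas of this subsection are proved in Appendix A.1.

**Lemma 5.** *Let $b\ge2$ be an integer. Let $\mu,\lambda$ be distributions on $\mathbb R^d$, where $\mu\ge c_0\lambda$ and $\lambda$ is supported in a unit cube. There are exchangeable pairs $(Y_j,Y_j')$, $j\in\mathbb N_0$, with marginals $\mu$, such that almost surely*
$$Y_j=Y_j'\quad\text{or}\quad b^{-j-1}<|Y_j-Y_j'|<2b^{-j}.$$
*The probabilities $v_j=\mathbb P[Y_j\ne Y_j']$ satisfy, for all $k\in\mathbb N$ and $z\in(0,1)$,*
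$$\sum_{j<k}v_j\ \ge\ c_0\,\frac{\log(1/Q_\lambda(b^{-k}))-zb^dk}{\log(1/z)}.$$

We call $(Y_j,Y_j')$ the *pair of level $j$*. Conditioning a part on a unit cube increases its concentration function by at most a constant factor, so the support condition is no restriction. Taking $z=1/k$, respectively a small constant $z$, we obtain
$$\lambda\text{ satisfies (1)}\quad\Longrightarrow\quad\frac1{\log k}\sum_{j<k}v_j\to\infty,\tag{2}$$
$$Q_\lambda(\delta)\le C\delta^c\quad\Longrightarrow\quad\liminf_{k\to\infty}\frac1k\sum_{j<k}v_j>0.\tag{3}$$

Fix a Schwartz function $\phi$ such that $\hat\phi=1$ on $[-\frac12,\frac12]$ and $\hat\phi=0$ outside $[-1,1]$. Put $\phi_\delta(x)=\delta^{-1}\phi(x/\delta)$ and $\psi_\delta=\phi_\delta-\phi_{2\delta}$.

**Lemma 6.** *(a) For every $L\ge1$ there are $C>0$ and $\theta\in(0,1)$ with the following property. If $x\in\mathbb R$, $\delta/L\le|d_l|\le\delta$ for $l=1,\dots,n$, and the $\sigma_l$ are fair bits, then*
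$$\Big\|\mathcal L\Big(x+\sum_{l=1}^n\sigma_ld_l\Big)*\psi_\delta\Big\|_1\le C\theta^n.$$

*(b) If $\sum_{n\ge1}\|\mu*\psi_{2^{-n}\delta_0}\|_1<\infty$ for some $\delta_0>0$, then $\mu$ has a PDF.*

These lemmas explain the square in (1). Summability requires of order $\log k$ coin tosses at scale $b^{-k}$. Each of them can account for an amount of order $\log k$ of $\log(1/Q_\lambda(b^{-k}))$, because its position among the $k$ levels may itself be random.

### 3.2 Collecting Coin Tosses

For an integer $b\ge2$, divide time into the *blocks*
$$\mathbb T_i=\{t\in\mathbb N_0:\ b^i\le\gamma^{-t}<b^{i+1}\},\qquad i\in\mathbb N_0.$$
Their sizes differ from $\log b/\log(1/\gamma)$ by less than one. Define the following function of the path:
$$\Phi(\xi)=\prod_{t:\,E^{(t)}\in\mathcal G}|\hat\mu_{E^{(t)}}(\gamma^t\xi)|.$$
Conditioning on the path gives
$$|\hat\eta_s^*(\xi)|\le\mathbb E_s[\Phi(\xi)].\tag{4}$$

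**Lemma 7.** *Assume (A1) and (H), and fix $b$ such that every block has at least $|\mathcal S|$ elements. Apply Lemma 5 to each $\mu_e$, $e\in\mathcal G$, and let $V(k)$ be the smallest of the resulting sums $\sum_{j<k}v_j$. Then, for all $k\in\mathbb N$ and $\delta\in[2b^{-k},2b^{1-k}]$,*
$$\|\eta_s^**\psi_\delta\|_1+\mathbb E_s\Big[\sup_{b^{k-1}\le|\xi|\le b^k}\Phi(\xi)\Big]\le C\exp\big(-cV(\lfloor k/2\rfloor)\big).$$

*Proof.* By (H), each recurrent class $\mathcal C$ contains a transition $e_{\mathcal C}\in\mathcal G$ of positive probability. There is $p_*>0$ such that, from any state of any such class, $e_{\mathcal C}$ is made within $|\mathcal S|$ steps with probability at least $p_*$.

In each block $\mathbb T_i$ with $i\le k$, mark the first time, if any, at which one of the $e_{\mathcal C}$ is made. Given the path, draw independent pairs $(R^{(t)},\tilde R^{(t)})$ with marginals $\mu_{E^{(t)}}$. At the marked time of $\mathbb T_i$ use the pair of level $k-i$. At unmarked times let $\tilde R^{(t)}=R^{(t)}$.

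Put $d_t=\gamma^t(\tilde R^{(t)}-R^{(t)})$, and let $N$ be the number of nonzero $d_t$. These satisfy
$$b^{-k-2}<|d_t|<2b^{-k}.\tag{5}$$
At the start of block $\lceil k/2\rceil$ the chain is in a recurrent class, except with probability $Ce^{-ck}$. From then on, block $i\le k$ contributes to $N$ with conditional probability at least $p_*v_{k-i}$, where the $v_j$ belong to the transition chosen for that class. Since $V(k)\le k$, for each fixed $\theta\in(0,1)$ we get
$$\mathbb E_s[\theta^N]\le Ce^{-ck}+e^{-p_*(1-\theta)V(\lfloor k/2\rfloor)}\le Ce^{-cV(\lfloor k/2\rfloor)}.\tag{6}$$

For fair bits $\sigma_t$, the variable $G^*+\sum_t\sigma_td_t$ again has law $\eta_s^*$. Condition on everything except the bits. Then (5), Lemma 6(a) with $L=2b^3$, and (6) bound the first term.

A pair $(R,\tilde R)$ with marginals $\mu$ satisfies $|\hat\mu(\xi)|\le\mathbb E|\cos(\xi(\tilde R-R)/2)|$. By (5), on the stated range of $\xi$ we therefore have $\Phi(\xi)\le\mathbb E[\theta^N\mid\text{path}]$ with $\theta=\cos(b^{-3}/2)$. Hence (6) also bounds the second term. ∎

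*Proof of Theorem 1(b).* By (2), the bound of Lemma 7 is summable over $k$. Each interval $[2b^{-k},2b^{1-k}]$ contains a bounded number of powers of two, so Lemma 6(b) applies. ∎

Under the hypotheses of Theorem 1(c), Lemma 7 and (3) give a constant $c_*>0$ with
$$\mathbb E_s\Big[\sup_{|\xi|\ge x}\Phi(\xi)\Big]\le Cx^{-c_*},\qquad x\ge1.\tag{7}$$

## 4 Hölder continuity of return CDFs and densities

The exponent $c_*$ in (7) may be very small, so pointwise decay does not make $\hat\eta_s^*$ integrable. We also have to show that few frequencies contribute to its integral. For self-similar measures, Tsujii (2015) showed that few frequencies fail to decay at some small polynomial rate. Here we need arbitrarily fast polynomial rates. The next result provides them, because its threshold $\alpha$ can be arbitrarily small. It is proved in Appendix A.2.

**Proposition 8.** *Let $\nu$ be a continuous distribution on $\mathbb R$ and let $\alpha,\varepsilon\in(0,1)$. For every sufficiently large integer $b$ there is $K_0$ with the following property. If $K\ge K_0$, $U\subseteq\{0,\dots,K-1\}$ and $a_k\in[b^k,b^{k+1}]$ for $k\in U$, then*
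$$B=\{\xi\in[0,b^K):\ \operatorname{Re}\hat\nu(\xi/a_k)\ge\alpha\text{ for all }k\in U\}$$
*has Lebesgue measure at most $b^{K-|U|+\varepsilon K}$.*

**Lemma 9.** *Assume (H), and let $\mu_e$ be continuous for all $e\in\mathcal G$. Let $q\in[1,2]$ and $\varrho\in(0,q]$ with $\varrho<\varrho^*$. For every $\varepsilon>0$,*
$$\mathbb E_s\Big[\Big(\int_0^x\Phi(\xi)^{1/2}\,d\xi\Big)^q\Big]\le Cx^{q-\varrho+\varepsilon},\qquad x\ge1.$$

*Proof.* We may assume $\varepsilon<1$. By continuity of the spectral radius, there is $u\in(0,1)$ such that $P_u$ has spectral radius less than $\gamma^\varrho$. Let $H_k$ count the times $t\in\mathbb T_k$ with $E^{(t)}\in\mathcal G$. The Markov property gives
$$\mathbb E_s[u^{H_k}\mid\text{the path before }\mathbb T_k]\le C\gamma^{\varrho|\mathbb T_k|}\le C_1b^{-\varrho},\tag{8}$$
where $C_1$ does not depend on $b$.

Let $\nu$ be the continuous distribution with $\hat\nu=|\mathcal G|^{-1}\sum_{e\in\mathcal G}|\hat\mu_e|^2$, and put $\alpha=u^4/|\mathcal G|$. For $\xi\in[0,b^K)$, let $U(\xi)$ be the set of $k<K$ such that $\hat\nu(\gamma^t\xi)\ge\alpha$ for some $t\in\mathbb T_k$. In the other blocks, $|\hat\mu_e(\gamma^t\xi)|^{1/2}\le u$ for all $e\in\mathcal G$. Thus
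$$\Phi(\xi)^{1/2}\le\prod_{k<K,\ k\notin U(\xi)}u^{H_k}.$$

Let $M=\max_k|\mathbb T_k|=\mathrm O(\log b)$. Apply Proposition 8, with $\varepsilon/3$ in place of $\varepsilon$, to each choice of one time from every block indexed by $U$. For large $b$ and $K\ge K_0$, the set $\{\xi:U(\xi)=U\}$ then has measure at most $M^Kb^{K-|U|+\varepsilon K/3}$. Summing over $U$ gives
$$\int_0^{b^K}\Phi(\xi)^{1/2}\,d\xi\le M^Kb^{\varepsilon K/3}\prod_{k<K}(1+bu^{H_k}).$$
We have $(1+bu^{H_k})^q\le2(1+b^qu^{H_k})$. By (8), the $q$-th moment of the integral is therefore at most
$$\big[2M^2b^{2\varepsilon/3}(1+C_1b^{q-\varrho})\big]^K\le b^{(q-\varrho+\varepsilon)K}$$
once $b$ is large enough. Take the least $K\ge K_0$ with $b^K\ge x$. ∎

*Proof of Theorem 1(a).* The inequality of Esseen (1966) states that $Q_\mu(\delta)\le C\delta\int_{-1/\delta}^{1/\delta}|\hat\mu(\xi)|\,d\xi$ with an absolute constant $C$. Combine it with (4), $\Phi\le\Phi^{1/2}$ and Lemma 9 for $q=1$. This gives $Q_{\eta_s^*}(\delta)\le C\delta^{\varrho-\varepsilon}$ for all $\varrho<1\wedge\varrho^*$, $\varepsilon>0$ and $\delta\le1$. ∎

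For part (c) we combine a small power of Fourier decay with almost full dimension, a device due to Shmerkin (2014).

*Proof of Theorem 1(c).* Choose $q=\varrho\in(1,2\wedge\varrho^*)$ and let $q'>2$ be the conjugate exponent. Put $W_x=\sup_{|\xi|\ge x}\Phi(\xi)\le1$. By (4), Hölder's inequality, Lemma 9 and (7),
$$\int_x^{2x}|\hat\eta_s^*(\xi)|\,d\xi\le\mathbb E_s\Big[W_x^{1/2}\int_0^{2x}\Phi(\xi)^{1/2}d\xi\Big]\le C\,\mathbb E_s[W_x]^{1/q'}x^{\varepsilon}\le Cx^{\varepsilon-c_*/q'}.$$
The constant $c_*$ does not depend on $\varepsilon$. Summing over $x=2^n$ shows that $\int(1+|\xi|)^\tau|\hat\eta_s^*(\xi)|\,d\xi<\infty$ for some $\tau\in(0,1)$. Fourier inversion yields a bounded $\tau$-Hölder PDF. ∎

We do not know whether the PDF is still bounded when Hölder continuity in (c) is weakened to (1) with $\lambda=\mu_e$.

## 5 Random discount factors

Let $(A_t,B_t)$, $t\in\mathbb N_0$, be independent copies of a random vector $(A,B)$ in $\mathbb R^2$, whose coordinates may be dependent. Assume
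$$\mathbb E\big|\log|A|\big|<\infty,\qquad\mathbb E\log|A|<0,\qquad\mathbb E\log(1\vee|B|)<\infty.\tag{9}$$
With $\Pi_t=A_0\cdots A_{t-1}$, the *perpetuity* $X=\sum_{t\ge0}\Pi_tB_t$ converges almost surely and solves $X\overset{d}{=}AX+B$. Its law is degenerate, absolutely continuous or singular continuous (Alsmeyer et al., 2009, Theorem 1.3). A PDF is usually derived from a PDF of a coefficient, as in Knape and Neininger (2008). Positive dimension is enough, as we prove in Appendix A.4.

**Theorem 10.** *Assume (9), and suppose that $\mathcal L(A,B)$ is not concentrated on a set of Hausdorff dimension zero. Then $X$ is almost surely constant or has a PDF.*

For example, the solution of $X\overset d=AX+1$ with Cantor distributed $A$ has a PDF.

## 6 Consequences for DDP algorithms

We recall two results from Sections 5.1 and 6.1 of Gerstenberg et al. (2024), for a known MDP whose reward CDFs can be evaluated in constant time. Write $w_\beta$ for the Wasserstein distance in their normalisation and $\mathrm{ks}$ for the Kolmogorov–Smirnov distance.

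First, suppose that all rewards have a finite moment of order $\alpha$. Let $0<\beta<\alpha$, $\theta\in(\gamma^{1\wedge\beta},1)$ and $h=\frac{1\vee\beta}{\beta}\frac{\alpha}{\alpha-\beta}$. Their plain parameter algorithm can be tuned to compute, in time $\mathrm O(\theta^{-2hn})$, approximations with $w_\beta(\eta_s^{(n)},\eta_s^*)=\mathrm O(\theta^n)$.

Second, put $f_{\mu,\delta}(x)=(F_\mu(x+\delta)-F_\mu(x-\delta))/(2\delta)$. If $F_\nu$ is $\varrho$-Hölder, respectively if $\nu$ has a $\tau$-Hölder PDF $f_\nu$, then
$$\mathrm{ks}(\mu,\nu)\le C\,w_\beta(\mu,\nu)^{\frac{(1\vee\beta)\varrho}{\varrho+\beta}},\qquad\|f_{\mu,\delta}-f_\nu\|_\infty\le\frac{\mathrm{ks}(\mu,\nu)}\delta+C\delta^\tau.\tag{10}$$

By Theorem 1, the hypotheses of (10) can be checked on the transition probabilities and the reward CDFs alone.

**Corollary 11.** *In this setting assume (H) and $\varrho^*>1$.*

*(a) If the $\mu_e$, $e\in\mathcal G$, are continuous, then $\mathrm{ks}(\eta_s^{(n)},\eta_s^*)=\mathrm O(\theta^{cn})$ for every $c<(1\vee\beta)/(1+\beta)$. If in addition all reward moments are finite, then for every $c'>2$ the algorithm can be tuned to reach Kolmogorov–Smirnov error $\varepsilon$ in time $\mathrm O(\varepsilon^{-c'})$.*

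*(b) If their CDFs are Hölder continuous, then for suitable $\delta_n$ the functions $f_{\eta_s^{(n)},\delta_n}$ converge uniformly to the PDF of $\eta_s^*$ at a geometric rate.*

*Proof.* For (a), let $\varrho\uparrow1$ in (10). For $\beta\ge1$ the exponent of $1/\varepsilon$ in the time bound is $2h(1/\varrho+1/\beta)$. It tends to $2$ as $\varrho\uparrow1$, $\beta\to\infty$ and $\alpha/\beta\to\infty$. For (b), take $\delta_n=\theta^{cn/2}$ with $c>0$ as in (a). ∎

## A Appendix

### A.1 Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* The measure $\mu-c_0\lambda$ can be placed on the diagonal, so assume $\mu=\lambda$ and $c_0=1$.

Fix $j$. Enumerate the pairs $(I,J)$ of open rational cubes for which all distances between a point of $I$ and a point of $J$ lie in $(b^{-j-1},2b^{-j})$. Start with the remainder $\lambda$ and treat these pairs in turn. If $m$ is the smaller of the remaining masses of $I$ and $J$, remove mass $m$ proportionally from each cube, and couple the two removed pieces symmetrically.

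The remainders decrease to a measure $\lambda_j$, which we place on the diagonal. This defines $(Y_j,Y_j')$. In every enumerated pair one cube is $\lambda_j$-null. Hence the support $Z_j$ of $\lambda_j$ contains no two points at a distance in $(b^{-j-1},2b^{-j})$. Moreover $\lambda(Z_j^c)\le v_j$.

Let $J(x)=\{j<k:x\notin Z_j\}$. A closed cube of side $b^{-j}$ is covered by $b^d$ cubes of side $b^{-j-1}$. Its intersection with $Z_j$ has diameter at most $b^{-j-1}$, and so is covered by one such cube. By induction over the levels, the points of the unit cube with $J(x)=J$ are covered by $b^{d|J|}$ cubes of side $b^{-k}$. Jensen's inequality now gives
$$z^{\sum_{j<k}v_j}\le\int z^{|J(x)|}\,d\lambda(x)\le Q_\lambda(b^{-k})\sum_{J\subseteq\{0,\dots,k-1\}}(zb^d)^{|J|}\le Q_\lambda(b^{-k})\,e^{zb^dk}.$$
Take logarithms. ∎

*Proof of Lemma 6.* (a) By scaling let $\delta=1$. After a translation, the function $g$ to be estimated has Fourier transform
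$$\hat g(\xi)=\hat\psi_1(\xi)\prod_{l=1}^n\cos(\xi d_l/2).$$
This vanishes unless $\frac14\le|\xi|\le1$, and there each cosine lies in $[0,\theta_0]$ with $\theta_0=\cos(1/(8L))$. Thus $|\hat g|+|\hat g'|\le C(n+1)\theta_0^{n-1}$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\|g\|_1^2\le\pi\int(1+x^2)|g(x)|^2\,dx=\tfrac12\int\big(|\hat g|^2+|\hat g'|^2\big)\,d\xi.$$
Any $\theta\in(\theta_0,1)$ will do.

(b) The functions $\mu*\phi_{2^{-n}\delta_0}$ form a Cauchy sequence in $L^1$, and they converge to $\mu$ in the sense of distributions. ∎

### A.2 Proof of Proposition 8

Put $m=\lceil16/\alpha\rceil$ and let $b^{\varepsilon/2}\ge2m$. Suppose that $B$ has measure greater than $b^{K-|U|+\varepsilon K}$. We bound $K$ in terms of $\nu,\alpha,\varepsilon$ and $b$.

**Step 1: A tree inside $B$.** This is a standard uniformisation, compare Shmerkin (2019). A *$k$-cell* is an interval $[nb^k,(n+1)b^k)$ with $n\in\mathbb N_0$. Choose one point of $B$ in each $0$-cell that meets $B$. Keep a fraction at least $m^{-K}$ of these points $\xi$ such that, for each $k<K$, the $k$-th base-$b$ digit of $\lfloor\xi\rfloor$ has a fixed residue modulo $m$.

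For $k=0,\dots,K-1$ in turn, divide the occupied $(k+1)$-cells into those containing one occupied $k$-cell and those containing several. Keep a class that carries at least half of the points. Later steps delete whole cells and so preserve what has been achieved. Let $\Lambda$ be the set of $k$ at which the second class was kept.

At most $b^{|\Lambda|}$ points remain, and at least $(2m)^{-K}b^{K-|U|+\varepsilon K}$. Hence
$$|\Lambda\cap U|\ge\varepsilon K/2.\tag{11}$$
Prune further so that, for $k\in\Lambda$, each occupied $(k+1)$-cell contains exactly two occupied $k$-cells. Their left endpoints $c_0<c_1$ satisfy $mb^k\le c_1-c_0\le b^{k+1}$.

Let $\zeta$ be uniform on the remaining points. For $y\in\mathbb R$ put
$$M_k(y)=\mathbb E\big[e^{\mathrm i\zeta y}\,\big|\,\lfloor\zeta/b^k\rfloor\big],\qquad D_k(y)=\mathbb E|M_k(y)-M_{k+1}(y)|^2.$$
Then $M_K(y)=\mathbb E[e^{\mathrm i\zeta y}]$, and orthogonality of martingale increments gives
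$$\sum_{k\ge0}D_k(y)\le1.\tag{12}$$

**Step 2: Cancellation at one level.** We claim that if $k\in\Lambda$, $|M_K(y)|\ge\alpha/2$ and $h=|y'-y|\le b^{-k-1}$, then
$$D_k(y)+D_k(y')\ge\tfrac12(b^kh)^2.\tag{13}$$

Fix an occupied $(k+1)$-cell. Let $A_0,A_1$ be the conditional means of $e^{\mathrm i\zeta y}$ on its two occupied $k$-cells, and let $A_0',A_1'$ be those of $e^{\mathrm i\zeta y'}$. Then $|A_j'-e^{\mathrm ic_j(y'-y)}A_j|\le b^kh$.

The number $w=e^{\mathrm i(c_1-c_0)(y'-y)}$ satisfies $|1-w|\ge mb^kh/2$. Subtracting $A_0-A_1$ from $A_0-wA_1$ leaves $(1-w)A_1$, and subtracting $w(A_0-A_1)$ leaves $(1-w)A_0$. Therefore
$$
\begin{aligned}
|A_0-A_1|+|A_0'-A_1'|&\ge|A_0-A_1|+|A_0-wA_1|-2b^kh\\
&\ge|1-w|\max\{|A_0|,|A_1|\}-2b^kh\\
&\ge\big(\tfrac m2|M_{k+1}(y)|-2\big)b^kh.
\end{aligned}
$$
Average over the cells and use $\mathbb E|M_{k+1}(y)|\ge|M_K(y)|\ge\alpha/2$. This yields $2\sqrt{D_k(y)}+2\sqrt{D_k(y')}\ge2b^kh$, which implies (13).

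**Step 3: The set $\Lambda$ has gaps on many scales.** For $g\in\mathbb N$ let $\Lambda^g=\Lambda+\{1,\dots,g\}$. We construct an integer $g^+>g$, depending only on $g,\nu,\alpha$ and $b$, such that
$$|\Lambda^{g^+}\setminus\Lambda^g|>\alpha\varepsilon K/16.\tag{14}$$

Let $W$ be uniform on $(0,1)$. Put $Y=F_\nu^{-1}(W)$ and $Y^\tau=F_\nu^{-1}((W+\tau)\bmod1)$ for $\tau\in(0,1)$. Both have law $\nu$. Almost surely $Y^\tau\to Y$ as $\tau\downarrow0$, and $Y^\tau\ne Y$ because $\nu$ is continuous.

Fix an integer $J>16b^{2g+4}/\alpha$ and set $n_0=0$. For $i=1,\dots,J$, choose first $\tau_i$ small and then $n_i$ large, such that the random integer $j_i$ defined by
$$b^{-j_i-1}<|Y-Y^{\tau_i}|\le b^{-j_i}$$
lies in $[n_{i-1}+g,n_i]$ with probability at least $1-\alpha/8$. Put $g^+=n_J$.

Suppose that (14) fails. Let $l$ be uniform on $\Lambda\cap U$ and independent of $W$. Put $y=Y/a_l$ and $y_i=Y^{\tau_i}/a_l$. For each value of $l$, Fubini's theorem and $\zeta\in B$ give
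$$\mathbb E\operatorname{Re}M_K(Y/a_l)=\mathbb E\operatorname{Re}\hat\nu(\zeta/a_l)\ge\alpha.$$
Hence $\mathbb P[|M_K(y)|\ge\alpha/2]\ge\alpha/2$. For each fixed $j\in\{1,\dots,g^+\}$ we have $l+j\in\Lambda^{g^+}$. By (11) and the failure of (14), $\mathbb P[l+j\notin\Lambda^g]\le\alpha/8$.

Fix $i$. Since $l$ is independent of $j_i$, with probability at least $\alpha/4$ we have
$$|M_K(y)|\ge\alpha/2,\qquad n_{i-1}+g\le j_i\le n_i,\qquad l+j_i\in\Lambda^g.$$
On this event choose $k\in\Lambda$ with $l+j_i-g\le k<l+j_i$. Then $l+n_{i-1}\le k<l+n_i$, and $h=|y-y_i|$ satisfies $b^{-g-2}\le b^kh\le b^{-1}$. So (13) applies. As $(l,y_i)$ and $(l,y)$ have the same law,
$$2\,\mathbb E\sum_{l+n_{i-1}\le k<l+n_i}D_k(y)\ \ge\ \frac\alpha8\,b^{-2g-4}.$$
The ranges of $k$ are disjoint for different $i$. Summing over $i$ and using (12) gives $2\ge J\alpha b^{-2g-4}/8>2$. This contradiction proves (14).

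**Step 4: Conclusion.** Starting from $g=1$, apply the map $g\mapsto g^+$ exactly $\lceil32/(\alpha\varepsilon)\rceil$ times, and call the result $K_0$. By (14),
$$2K<|\Lambda^{K_0}|\le K+K_0.$$
Hence $K<K_0$. ∎

### A.3 Proof of Theorem 2

Choose $a=2^{i_0}\ge2\kappa$ with $i_0\in\mathbb N$, and let $b\ge16\sqrt a$. For every $i\ge i_0$, split $\{2^i,\dots,2^{i+1}-1\}$ into $a$ intervals of equal length. For each interval $I$ so obtained, let $K_I$ be uniform on $I$, independently. Define
$$\mu=\mathcal L\Big(\sum_Ib^{-K_I}\Big).$$

**Concentration.** The base-$b$ digits of this sum are $0$ or $1$. Two realisations that differ in some $K_I$ with $I\subset[0,2^n)$ are therefore more than $b^{-2^n}$ apart. Thus
$$Q_\mu(b^{-2^n})\le\prod_{i=i_0}^{n-1}2^{-a(i-i_0)}=2^{-(1+o(1))an^2/2}.$$
Take $n=\lfloor\log_2\log_b(1/\delta)\rfloor$. Since $a/(2\log2)>\kappa$, the stated bound on $Q_\mu(\delta)$ follows.

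**Fourier coefficients.** The return is $G^*=\sum_{t\ge0}\sum_Ib^{-t-K_{t,I}}\in[0,2]$, with independent copies $K_{t,I}$ of $K_I$. As in Erdős (1939), we test it at powers of $b$:
$$z_k:=\mathbb E\big[e^{2\pi\mathrm ib^kG^*}\big]=\prod_{t,I}\mathbb E\big[e^{2\pi\mathrm ib^{k-t-K_I}}\big].$$
The real part of each factor is at least $1-x_{t,I}$, where
$$x_{t,I}=2\pi^2\,\mathbb E\big[b^{-2(t+K_I-k)}\,1(t+K_I>k)\big]\le\tfrac12.$$

For fixed $K_I$, the sum over $t$ of the expression inside the expectation is $(b^2-1)^{-1}$ if $K_I\le k$. Otherwise it is $(b^2-1)^{-1}b^{-2(K_I-k-1)}$. The $K_I$ are distinct, and at most $a(\log_2k+1)$ of them are at most $k$. Using $1-x\ge e^{-2x}$ on $[0,\frac12]$ and $b^2\ge256a$, we obtain
$$|z_k|\ge\exp\Big(-\frac{4\pi^2(a\log_2k+a+2)}{b^2-1}\Big)\ge ck^{-1/4}.$$

**Singularity.** We use the second moment test familiar from Riesz products. Put
$$Z_n(x)=\sum_{k=1}^n\operatorname{Re}\Big(\frac{\bar z_k}{|z_k|}e^{2\pi\mathrm ib^kx}\Big).$$
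Then $\mathbb E[Z_n(G^*)]\ge c_1n^{3/4}$ for some $c_1>0$, and $\int_0^2Z_n(x)^2\,dx=n$.

For $v\in\mathbb N$, shifting $x$ by $b^{-v}$ leaves the terms with $k\ge v$ unchanged. It therefore changes $Z_n$ by at most $C(1\wedge b^{n-v})$. So resampling $K_{t,I}$ changes $Z_n(G^*)$ by at most $C(1\wedge b^{n-t-\min I})$. The squares of these bounds sum to $\mathrm O(n\log n)$. By the Efron–Stein inequality, $\operatorname{Var}Z_n(G^*)=\mathrm O(n\log n)$.

By Chebyshev's inequality, the set $\{x\in[0,2]:Z_n(x)\ge c_1n^{3/4}/2\}$ has Lebesgue measure $\mathrm O(n^{-1/2})$ and $\eta^*$-measure $1-\mathrm O(n^{-1/2}\log n)$. Hence $\eta^*$ is singular. ∎

### A.4 Proof of Theorem 10

Suppose that $X$ is not constant. Choose disjoint compact intervals $I_1,I_2$ whose interiors meet the support of $X$. Put $\chi=-\mathbb E\log_2|A|$ and $S_t=-\log_2|\Pi_t|$. Let $X_t$ be the perpetuity built from the coefficients with indices $t,t+1,\dots$.

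**Step 1: Conditioning on coarse information.** For $h\in(0,\chi)$, partition $(\mathbb R\setminus\{0\})\times\mathbb R$ into cells on which the sign of $A$, $\lfloor h^{-1}\log_2|A|\rfloor$ and $\lfloor B/h\rfloor$ are constant. Let $\omega_t$ be the cell containing $(A_t,B_t)$. Call a sequence of coefficients *compatible* with $\omega=(\omega_t)_t$ if it has the same cells.

The series formed from any compatible sequence differs from $X$ by at most
$$\sum_{t\ge0}|\Pi_t|\big((2^{ht}-1)|B_t|+h2^{ht}\big).$$
By (9) and dominated convergence, this is almost surely finite and tends to zero with $h$. Fix $h$ so small that, for each $\iota\in\{1,2\}$, with positive probability all compatible sequences give a value in $I_\iota$.

By Remark 3, there is a cell $C_0$ such that the conditional law of $(A,B)$ on $C_0$ has a part $\lambda$ with $Q_\lambda(\delta)\le C\delta^c$. Call a time $t$ *$\iota$-good* if $\omega_t=C_0$ and $X_{t+1}\in I_\iota$ for all compatible sequences. This depends only on $(\omega_t,\omega_{t+1},\dots)$ and has positive probability. By ergodicity, there are almost surely infinitely many good times of each kind.

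It suffices to show that $\mathcal L(X\mid\omega)$ has a PDF for almost every $\omega$.

**Step 2: Useful levels.** Apply Lemma 5 with $b=d=2$ to the conditional law on $C_0$. Say that a pair $((A,B),(A',B'))$ of level $j$ has *type $\iota$* if
$$|(A'-A)x+B'-B|\ge c_22^{-j}\quad\text{for all }x\in I_\iota.$$
An affine function that is small at a point of $I_1$ and at a point of $I_2$ has small coefficients. So, for a small constant $c_2$, every pair with unequal entries has type $1$ or type $2$.

By (3), there is therefore $c_3\in(0,1)$ with the following property. For every large $k$ there are $\iota\in\{1,2\}$ and a set $\mathcal J$ of at least $c_3k$ integers in $[c_3k,k]$ such that, for each $j\in\mathcal J$, the pair of level $j$ has type $\iota$ with probability at least $c_3$.

**Step 3: Matching times to levels.** Let $Y_u$ be the supremum of $|\log_2|A||$ on the cell $\omega_u$. It is integrable. Let $u^+$ be the first $\iota$-good time strictly after $u$, and put $W_u=Y_u+\dots+Y_{u^+-1}$. With $D=2/(\chi-h)$, choose $M$ such that
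$$\mathbb E\big[(Y_0+1)1(W_0>M)\big]<c_3/(2D)$$
for both values of $\iota$.

By the ergodic theorem, for almost every $\omega$ and all large $k$, the integer $n=\lceil Dk\rceil$ satisfies
$$\sum_{u<n}(Y_u+1)1(W_u>M)\le c_3k/2,$$
and $S_n>k$ for every compatible sequence. Fix such $\omega$ and $k$.

Call $t$ *eligible* if it is $\iota$-good and $|S_t-(k-j)|\le M$ for some $j\in\mathcal J$. Given $\omega$, this is determined by the coefficients before time $t$.

For each $j\in\mathcal J$ there is $u<n$ with $S_u\le k-j<S_{u+1}$, and then $|S_{u^+}-(k-j)|\le W_u$. One $u$ serves at most $Y_u+1$ values of $j$. Hence $W_u\le M$ for at least $c_3k/2$ values of $j$. One eligible time serves at most $2M+1$ of them. Every compatible sequence therefore has at least $m=\lfloor c_3k/(4M+2)\rfloor$ eligible times.

**Step 4: Coin tosses.** Given $\omega$, draw pairs $((A_t,B_t),(A_t',B_t'))$ successively, with both marginals equal to the conditional law on $\omega_t$. At each of the first $m$ eligible times, use the pair of the least level $j\in\mathcal J$ that witnesses eligibility for the unprimed sequence. If that pair does not have type $\iota$, replace its second entry by its first. This preserves the marginals, because the type is symmetric in the two entries. At all other times take equal entries.

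For $\theta\in(0,1)$, the number $N$ of unequal pairs satisfies
$$\mathbb E[\theta^N\mid\omega]\le(1-c_3(1-\theta))^m.\tag{15}$$

Let fair bits $\sigma_t$ select one entry of each pair, the primed one if $\sigma_t=1$. Given the past, the selected entry has the conditional law on $\omega_t$. Hence the resulting series $X^\sigma$ has law $\mathcal L(X\mid\omega)$. Writing $\Pi_t^\sigma$ for its products and replacing the coefficients one at a time, we get
$$X^\sigma=X+\sum_t\sigma_t\frac{\Pi_t^\sigma}{\Pi_t}\,d_t,\qquad d_t=\Pi_t\big((A_t'-A_t)X_{t+1}+B_t'-B_t\big).$$

At the $N$ times with unequal entries we have $X_{t+1}\in I_\iota$, and $|\Pi_t|$ is within a factor $2^M$ of $2^{j-k}$. So there are constants $\delta_0,L$ such that $\delta_k/L\le|d_t|\le\delta_k$ at these times, where $\delta_k=2^{-k}\delta_0$.

All levels used are at least $c_3k$, and $|A|$ is bounded away from zero on $C_0$. Hence $|\Pi_t^\sigma/\Pi_t-1|\le Ck2^{-c_3k}$, and
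$$\Big|X^\sigma-X-\sum_t\sigma_td_t\Big|\le Ck^22^{-c_3k}\delta_k.$$

A translation by $x$ changes $\psi_\delta$ by at most $C|x|/\delta$ in $L^1$. The bits are independent of $X$ and of the $d_t$. Lemma 6(a) and (15) now give
$$\|\mathcal L(X\mid\omega)*\psi_{\delta_k}\|_1\le C(1-c_3(1-\theta))^m+Ck^22^{-c_3k}$$
for all large $k$. Since $m$ grows linearly in $k$, this is summable, and Lemma 6(b) completes the proof. ∎
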